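\documentclass[aps,prl,twocolumn,letterpaper]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ox}{\otimes}
\newcommand{\sep}{\mathrel{\#}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{Improving one-shot zero-error communication with bound entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entanglement can raise the number of messages that one use of a noisy classical channel carries without error. We characterise the finite-dimensional mixed states that can do this, for some channel, when arbitrarily many copies are shared. The criterion is algebraic and concerns the supports of the tensor powers of the state. From any Kochen-Specker basis set we then build a state with positive partial transpose which meets it. Copies of this one bound entangled state send $|X|^\delta$ messages, for a fixed $\delta>0$, through a single use of certain channels with arbitrarily large input alphabets $X$, where unassisted codes send only a bounded number. We give a parallel criterion for copies of a state to win a pseudo-telepathy game, and show that this is equivalent to activating zero-error capacity under list decoding. As properties of states, an advantage of Kochen-Specker type, a zero-error advantage and pseudo-telepathy form a strict hierarchy. We do not settle whether bound entanglement raises the asymptotic capacity without lists.
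\end{abstract}

\maketitle

Some entangled states cannot be converted into EPR pairs. If a state has a positive partial transpose (PPT), no number of copies can be distilled, and its entanglement is called \emph{bound} \cite{HHH}. Peres conjectured that such states never violate a Bell inequality \cite{PeresConj}, and it took fifteen years to find a counterexample \cite{VB} (see also \cite{DIQKD} on device-independent key distribution). Here we put them to a task which tolerates no error at all. A sender (Alice) has one use of a noisy classical channel to a receiver (Bob). The largest number of messages that Bob can always tell apart is the \emph{one-shot zero-error capacity} \cite{Shannon}.

Cubitt, Leung, Matthews and Winter \cite{CLMW} discovered that a maximally entangled state can increase this number. They built their channels from Kochen-Specker (KS) sets \cite{KS}, showed that any such advantage wins a pseudo-telepathy game \cite{BBT}, and asked how these three phenomena are related. Maximally entangled states are now known to improve asymptotic rates as well \cite{LMMOR,BBG}. For pure states the three phenomena lie close together. Perfect projective strategies on maximally entangled states lead to generalised KS sets, and from there to channels \cite{MSS}. Any pure state that wins a pseudo-telepathy game gives a zero-error advantage once its Schmidt coefficients are suitably changed \cite{Man}, and enough copies of any pure entangled state win such a game \cite{Renner}. None of this says what can be done with a given \emph{mixed} state, whose purification is out of the players' reach.

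We show that bound entanglement can increase the one-shot zero-error capacity, and by an unbounded amount. After fixing notation, we characterise the states whose copies help on some channel (Theorem~\ref{thm:main}), and construct PPT states among them (Theorem~\ref{thm:ppt}). We then characterise pseudo-telepathy in a similar way and show that, for mixed states, the three phenomena are all different.

All alphabets and dimensions are finite, and $[n]:=\{1,\dots,n\}$. Two inputs of a channel $\cN$ are \emph{confusable} if they can cause the same output; in particular each input is confusable with itself. Any reflexive symmetric relation arises in this way, by assigning an output to each related pair. The unassisted one-shot capacity $c_0(\cN)$ is the largest number of pairwise non-confusable inputs.

One family of channels will serve as a test for all states. An input of $\cU_n$ is a pair $(s,a)$ of a string $s\in\{0,1\}^n$ and a position $a\in[n]$. At random, Bob receives either $s$ alone, or $a$ together with an unordered pair $\{s,s'\}$, where $s'$ is a uniformly random string with $s'_a\neq s_a$. Thus $(s,a)$ and $(s',a')$ are confusable when $s=s'$, or when $a=a'$ and $s_a\neq s'_a$. We observe:
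\begin{quote}
(O) If each $s\in\{0,1\}^n$ is assigned a position, then two strings are assigned the same position and differ there.
\end{quote}
Otherwise some string $b$ would agree with every $s$ at the position assigned to $s$, which fails for the complement of $b$. It follows that $c_0(\cU_n)<2^n$.

We also use \emph{perfect hash codes} \cite{FK}: sets of words in $[q]^\ell$, any $q$ of which take $q$ different values in some coordinate. Among $M$ random words this fails with probability at most $M^q(1-q!/q^q)^\ell$. So for each $q\geq2$ there is an $\epsilon>0$ such that codes with at least $2^{\epsilon\ell}$ words exist for all large $\ell$.

\medskip
\emph{States that assist zero-error communication.}
Let $\rho$ be a state on $\cH_A\ox\cH_B$, and suppose that $k$ copies are shared. To send the message $m$, Alice measures a POVM $\{E^m_x\}_{x\in X}$ and uses the outcome as her input. The element $E$ leaves Bob with the unnormalised state $\beta(E):=\tr_A (E\ox\openone)\rho^{\ox k}$. As shown in \cite{CLMW}, he can decode without error if and only if
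\begin{equation}\label{eq:code}
\tr\beta(E^m_x)\beta(E^{m'}_{x'})=0
\end{equation}
whenever $m\neq m'$ and $x,x'$ are confusable. Let $c_\rho(\cN)$ be the largest number of messages that can be sent in this way, with one use of $\cN$ and any $k$.

Call two of Alice's vectors \emph{separated}, written $t\sep t'$, if Bob's states $\bra t\rho\ket t$ and $\bra{t'}\rho\ket{t'}$ are orthogonal. The first of these has support $\{\braket t\Psi:\Psi\in\supp\rho\}$. Hence $t\sep t'$ if and only if $\bra tS(\rho)\ket{t'}=0$, where
\[
S(\rho):=\spn\{\tr_B\ketbra\Psi{\Psi'}:\Psi,\Psi'\in\supp\rho\}.
\]
This is the analogue for a state of the non-commutative graph of a quantum channel \cite{Duan,CCH,DSW}. Two subspaces are separated if all pairs of their vectors are, and it is enough to check spanning sets. Condition (\ref{eq:code}) says that the supports of $E^m_x$ and $E^{m'}_{x'}$ are separated for $\rho^{\ox k}$. Since $S(\rho^{\ox k})=S(\rho)^{\ox k}$, two tensor products are separated as soon as one pair of corresponding factors is.

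An \emph{anchor} of $\rho$ is a pair of vectors $u,v\in\cH_A$ with
\begin{equation}\label{eq:anchor}
\braket uv\neq0,\qquad \braket tu\braket{t'}v=0\ \text{ for all } t\sep t'.
\end{equation}
If $S(\rho)$ contains a rank-one projector $\ketbra uu$, then $(u^{\ox k},u^{\ox k})$ is an anchor of $\rho^{\ox k}$ for every $k$. This covers all separable states.

\begin{theorem}\label{thm:main}
For any state $\rho$ the following are equivalent.

(a) $c_\rho(\cN)>c_0(\cN)$ for some classical channel $\cN$.

(b) Some tensor power of $\rho$ has no anchor.

(c) $c_\rho(\cU_n)\geq2^n>c_0(\cU_n)$ for all large $n$.

(d) There are constants $K$ and $\delta>0$, depending on $\rho$, and channels $\cN$ with arbitrarily large input alphabets $X$, such that $c_0(\cN)\leq K$ and $c_\rho(\cN)\geq|X|^\delta$.
\end{theorem}

Condition (b) supplies many outcomes which Bob can distinguish. The difficulty is that Alice needs measurements made \emph{entirely} of such outcomes, since a zero-error protocol may never abort. We obtain them from three lemmas.

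Call a finite list of orthogonal projectors $\Pi_a$ \emph{resolving} if $\openone=\sum_a\Pi_aZ_a\Pi_a$ for some operators $Z_a$, which need not be positive. By linear duality, this holds if and only if every operator $Q$ with $\tr Q\neq0$ has $\Pi_aQ\Pi_a\neq0$ for some $a$. The first lemma shows that, given many copies, positivity can be restored. It is in the spirit of many-copy state exclusion \cite{PBR}.

\begin{lemma}\label{lem:povm}
Fix finitely many resolving lists on $\cH$. For all large $h$ and any choice $\cL_1,\dots,\cL_h$ among them, repetitions allowed, there is a POVM $\{E_{j,a}\}$ on $\cH^{\ox h}$, indexed by $j\in[h]$ and $\Pi_a\in\cL_j$, such that $E_{j,a}$ is supported in the range of $\Pi_a$ acting on the $j$th factor.
\end{lemma}
\begin{proof}
For a list $\cL$ put $R=\openone-|\cL|^{-1}\sum_a\Pi_a$. The projectors of a resolving list have no common null vector, so $0\leq R\leq\gamma\openone$ with one $\gamma<1$ for all the lists. We can also write $R=|\cL|^{-1}\sum_aD_a$ with $D_a=\Pi_aD_a\Pi_a$, and by taking Hermitian parts we make each $D_a$ Hermitian. Choose $h$ so that $\gamma^{h-1}\|D_a\|\leq1$ for all of these operators. With $R_j$ belonging to $\cL_j$, define
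\begin{align*}
|\cL_1|E_{1,a}&=\Pi_a\ox\openone+D_a\ox R_2\ox\cdots\ox R_h,\\
|\cL_j|E_{j,a}&=R_1\ox\cdots\ox R_{j-1}\ox\Pi_a\ox\openone\quad(j\geq2).
\end{align*}
These operators have the required supports and are positive by the choice of $h$. Their sum is
\[
\sum_{j=1}^hR_1\ox\cdots\ox R_{j-1}\ox(\openone-R_j)\ox\openone+\bigotimes_{j=1}^hR_j,
\]
which telescopes to $\openone$.
\end{proof}

To find resolving lists, we locate non-zero matrix elements of an operator $Q$ on $\cH^{\ox r}$ one factor at a time. Fix an orthonormal basis of $\cH$. A pair $(\lambda,\mu)$ of product vectors on the first $j$ factors is \emph{viable} for $Q$ if $\tr Q(\ketbra\mu\lambda\ox\openone)\neq0$. For $j=0$ this means $\tr Q\neq0$, and for $j=r$ it means $\bra\lambda Q\ket\mu\neq0$.

\begin{lemma}\label{lem:step}
If $(\lambda,\mu)$ is viable and $j<r$, there are $u,v\in\cH$ with $\braket uv\neq0$ and the following property. For each $t\not\perp u$, the pair $(\lambda\ox t,\mu\ox e)$ is viable for some basis vector $e$. For each $t\not\perp v$, the pair $(\lambda\ox e,\mu\ox t)$ is viable for some basis vector $e$.
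\end{lemma}
\begin{proof}
Define an operator $Y$ on $\cH$ by
\[
\bra tY\ket{t'}=\tr Q(\ketbra\mu\lambda\ox\ketbra{t'}t\ox\openone).
\]
Then $\tr Y\neq0$, so $Y^2\neq0$. Hence some $u$ in the range of $Y$ is not orthogonal to some $v$ in the range of $Y^\dagger$. If $t\not\perp u$ then $\bra tY\neq0$, and if $t\not\perp v$ then $Y\ket t\neq0$.
\end{proof}

In particular, a viable pair can always be extended by two basis vectors.

\begin{lemma}\label{lem:pairs}
If $\rho$ has no anchor, then for some $r$ there are finitely many separated pairs of subspaces $T^0_a\sep T^1_a$ of $\cH_A^{\ox r}$ such that any choice of one subspace from each pair gives a resolving list of projectors.
\end{lemma}
\begin{proof}
Choose finitely many pairs $t\sep t'$ whose products $t\ox t'$ span the same space as those of all separated pairs. As there is no anchor, whenever $\braket uv\neq0$ one of the chosen pairs has $t\not\perp u$ and $t'\not\perp v$. Let $F$ consist of the vectors in these pairs and the basis vectors.

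Let $d=\dim\cH_A$. By Ramsey's theorem there is an $N$ such that, however the pairs in $[N]$ are coloured with four colours, some $d+1$ elements have all their pairs of one colour. Put $r=4\binom N2$. Our family consists of all separated pairs of subspaces in which each subspace is spanned by two $r$-fold tensor products of vectors from $F$. It suffices to show that every $Q$ with $\tr Q\neq0$ has non-zero compressions to both members of some pair.

Starting from empty products, we grow $N$ viable pairs $(\lambda_i,\mu_i)$ side by side, adding one factor to all of them at each step. For each $i<j$ we track four relations:
\begin{equation}\label{eq:four}
\lambda_i\sep\lambda_j,\quad\lambda_i\sep\mu_j,\quad\mu_i\sep\lambda_j,\quad\mu_i\sep\mu_j .
\end{equation}
A relation is \emph{secured} once its two vectors have separated factors in some common place. Later steps do not undo this.

Suppose that no $i<j$ yet has all four secured. Colour each $i<j$ by one relation which is not, and take a set $J$ of $d+1$ indices whose pairs all have one colour, say $\lambda_i\sep\mu_j$. Let $u_i,v_i$ be the vectors that Lemma~\ref{lem:step} gives for $(\lambda_i,\mu_i)$. The matrix $(\braket{u_i}{v_j})_{i,j\in J}$ has rank at most $d$ and no zero on its diagonal, so it is not triangular. Thus $\braket{u_i}{v_j}\neq0$ for some $i<j$ in $J$. Take a chosen pair $t\sep t'$ with $t\not\perp u_i$ and $t'\not\perp v_j$. Append $t$ to $\lambda_i$ and $t'$ to $\mu_j$. By Lemma~\ref{lem:step} we can append basis vectors to all the other products so that all $N$ pairs stay viable. This secures a new relation. The other three colours are treated identically, using the matrices $\braket{u_i}{u_j}$, $\braket{v_i}{u_j}$ and $\braket{v_i}{v_j}$, whose diagonal entries are also non-zero.

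There are only $r$ relations, so within $r$ steps some $i<j$ has all four secured. Fill any remaining factors with basis vectors, keeping viability. Then $\spn\{\lambda_i,\mu_i\}$ and $\spn\{\lambda_j,\mu_j\}$ are separated by (\ref{eq:four}), while $\bra{\lambda_i}Q\ket{\mu_i}$ and $\bra{\lambda_j}Q\ket{\mu_j}$ are non-zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each of (c) and (d) implies (a).

To see that (a) implies (b), consider a code on $\rho^{\ox k}$ and suppose that this state has an anchor $(u,v)$. For each $m$ we have $\sum_x\bra uE^m_x\ket v\neq0$, so we can pick an input $x_m$ whose term is non-zero. The vector $t_m=E^m_{x_m}u$ lies in the support of $E^m_{x_m}$ and is not orthogonal to $v$. Since it is non-zero and $E^m_{x_m}\geq0$, it is not orthogonal to $u$ either. By (\ref{eq:anchor}) no two of the $t_m$ are separated. By (\ref{eq:code}) the $x_m$ are therefore pairwise non-confusable, and form an unassisted code of the same size.

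Now assume (b). Replacing $\rho$ by a tensor power does not change $c_\rho$, so suppose that $\rho$ has no anchor. Apply Lemma~\ref{lem:povm} to all the resolving lists of Lemma~\ref{lem:pairs}. On each of the $h$ blocks take the separated pairs of Lemma~\ref{lem:pairs}, tensored with the whole space of the other blocks, and number all the resulting pairs by $a\in[n]$. This gives subspaces $T^0_a\sep T^1_a$ and, for \emph{every} $s\in\{0,1\}^n$, a POVM $\{E^s_a\}_{a\in[n]}$ with
\begin{equation}\label{eq:star}
\supp E^s_a\subseteq T_a^{s_a}.
\end{equation}
To send $s$ through $\cU_n$, Alice measures this POVM and inputs $(s,a)$. Confusable inputs from different messages have the same $a$ and opposite bits there, so (\ref{eq:code}) holds. For longer strings she uses the POVM of their first $n$ bits. This proves (c).

For (d) we use a sparse subset of a product, as in the construction of nearly orthogonal sets \cite{AS}. Let $q=2^n$ and let $C$ be a perfect hash code of length $\ell$ over the alphabet $\{0,1\}^n$. The inputs are $(w,\mathbf a)\in C\times[n]^\ell$. Two inputs are confusable if $w=w'$, or if for some $j$ we have $a_j=a'_j$ and the strings $w_j,w'_j$ differ at position $a_j$. Using (\ref{eq:star}) on fresh copies for each coordinate, Alice can send $|C|\geq2^{\epsilon\ell}$ messages, while $|X|\leq(qn)^\ell$. On the other hand, $q$ pairwise non-confusable inputs would have distinct words $w$. In some coordinate these would run through all of $\{0,1\}^n$, and by (O) two of the inputs would be confusable. So $c_0<q$, whatever $\ell$ is.
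\end{proof}

For example, a pure state has $S(\rho)=\mathbb C\rho_A$. If $(u,v)$ is an anchor, then $\rho_At'$ is a multiple of $u$ for every $t'\not\perp v$, so $\rho_A$ has rank one. Every pure entangled state therefore satisfies (a)--(d).

\medskip
\emph{Assistance by bound entanglement.}
Following \cite{CLMW}, a \emph{KS basis set} is a family of $q$ orthonormal bases $\{\psi_{m1},\dots,\psi_{md}\}$, $m\in[q]$, of $\mathbb C^d$ such that every selection of one vector per basis contains an orthogonal pair. Peres' rays give one with $q=6$ and $d=4$ \cite{PeresKS,CLMW}.

The idea is to give Bob several $d$-dimensional slots, and to let Alice steer any one slot to any vector of the set. The environment keeps a record of the basis. Records for the same slot are orthogonal, which will make the state PPT. Records for different slots are in general position, which will exclude an anchor.

\begin{theorem}\label{thm:ppt}
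From any KS basis set of $q$ bases in $\mathbb C^d$ one can construct a PPT state with no anchor, with local dimensions $D=q+q(2q-1)(d-1)$ and $d^{2q-1}$. This bound entangled state has all the properties (a)--(d) of Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
For each $i\in[2q-1]$ choose an orthonormal basis $g_{i1},\dots,g_{iq}$ of $\mathbb R^q$, in such a way that any $q$ of the $q(2q-1)$ vectors are linearly independent. A generic choice works. Indeed, each of the finitely many determinants is an analytic function on the connected manifold $SO(q)^{2q-1}$, and it is non-zero when its $q$ vectors lie along different coordinate axes. A non-zero vector of $\mathbb C^q$ is then orthogonal to at most $q-1$ of the $g_{im}$.

Let $\cH_B=(\mathbb C^d)^{\ox(2q-1)}$, and let $P_{imj}$ be the projector onto $\psi_{mj}$ in slot $i$, tensored with the identity elsewhere. Define operators from $\cH_B$ to $\mathbb C^q\ox\cH_B$ by
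\[
W_{imj}=\ket{g_{im}}\ox P_{imj}.
\]
They satisfy
\[
W_{imj}^\dagger W_{i'm'j'}=\braket{g_{im}}{g_{i'm'}}\,P_{imj}P_{i'm'j'} .
\]
The two projectors commute unless $i=i'$ and $m\neq m'$, and in that case the scalar vanishes. The scalar is always real, so
\begin{equation}\label{eq:sym}
W^\dagger W'=W'^\dagger W
\end{equation}
for all $W,W'$ in the real span of the $W_{imj}$.

By (\ref{eq:sym}) the inner product $\tr W^\dagger W'$ is real on this span. The span is the orthogonal direct sum
\begin{equation}\label{eq:sum}
(\mathbb R^q\ox\openone)\ \oplus\ \bigoplus_{i,m}\ \ket{g_{im}}\ox\Delta_{im},
\end{equation}
where $\Delta_{im}$ consists of the traceless real combinations of $P_{im1},\dots,P_{imd}$. Here summands with the same $i$ are orthogonal because the $g_{im}$ are, and all other pairs by tracelessness. The total dimension is $D$. Take an orthonormal basis $V_1,\dots,V_D$ of (\ref{eq:sum}), let $\cH_A=\mathbb C^D$, and put
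\begin{equation}\label{eq:state}
\rho=\frac1D\sum_{\kappa,\nu=1}^D\ketbra\kappa\nu\ox V_\kappa^\dagger V_\nu .
\end{equation}
This has unit trace, and it is positive because $D\rho=M^\dagger M$ with $M=\sum_\nu\bra\nu\ox V_\nu$. By (\ref{eq:sym}) it equals its partial transpose on $A$, so it is PPT.

Identify $\cH_A$ with the complexification of (\ref{eq:sum}) through the isometry $t\mapsto W(t)=\sum_\nu t_\nu V_\nu$. Then $\bra t\rho\ket t=W(t)^\dagger W(t)/D$. The vector $t_{imj}$ corresponding to $W_{imj}$ thus leaves Bob with $P_{imj}/D$, and
\begin{equation}\label{eq:seps}
\psi_{mj}\perp\psi_{m'j'}\quad\Longrightarrow\quad t_{imj}\sep t_{im'j'} .
\end{equation}

Suppose that $u,v$ satisfy the second condition of (\ref{eq:anchor}). We must show that $\braket uv=0$. Write $u_0\ox\openone$ and $v_0\ox\openone$ for their components in the first summand of (\ref{eq:sum}). Since $\sum_jW_{imj}=\ket{g_{im}}\ox\openone$,
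\begin{equation}\label{eq:total}
\sum_j\braket{t_{imj}}u=d^{2q-1}\braket{g_{im}}{u_0},
\end{equation}
and likewise for $v$. Call $(i,m)$ \emph{live} if neither of the lists $(\braket{t_{imj}}u)_j$ and $(\braket{t_{imj}}v)_j$ is identically zero. By (\ref{eq:seps}) with $m=m'$, the two lists then have exactly one non-zero entry each, at the same place $j(i,m)$.

If $u_0$ and $v_0$ were both non-zero, at most $2q-2$ of the $g_{im}$ would be orthogonal to one of them. By (\ref{eq:total}), some slot $i$ would then have $(i,m)$ live for all $m$. By (\ref{eq:seps}), no two of the vectors $\psi_{m,j(i,m)}$ would be orthogonal, contrary to the KS property. Hence $u_0=0$ or $v_0=0$.

A list with exactly one non-zero entry has a non-zero sum, so (\ref{eq:total}) now shows that no $(i,m)$ is live. In every summand of (\ref{eq:sum}), therefore, the component of $u$ or that of $v$ vanishes. So $\braket uv=0$.
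\end{proof}

Peres' rays give a state on $\mathbb C^{204}\ox(\mathbb C^4)^{\ox11}$. It can be taken arbitrarily close to a separable state. For this, choose the generic $g_{im}$ near the $m$th coordinate vector. In the limit (\ref{eq:state}) is a direct sum over $m$ of blocks in which all of Bob's operators commute.

The advantage in (d) also survives long unassisted block codes. Given such a code of length $b\geq2$, colour each pair of codewords by a coordinate in which they are not confusable. No $K+1$ words have all their pairs of one colour, so the standard Ramsey bound gives at most $b^{(K+1)b}$ words. Matching the assisted rate $\delta\log|X|$ thus requires $b\geq|X|^{\delta/(K+1)}$.

\medskip
\emph{Relationship to KS sets and pseudo-telepathy.}
Although a KS set went into the state (\ref{eq:state}), the resulting codes differ in kind from those of \cite{CLMW}. Say that a code is of \emph{KS type} if, for each fixed message $m$, the states $\beta(E^m_x)$ are mutually orthogonal. This includes every code that uses projective measurements on a maximally entangled state.

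\begin{proposition}\label{prop:ks}
A code of KS type which uses copies of a PPT state sends at most $c_0(\cN)$ messages.
\end{proposition}
\begin{proof}
The whole shared state $\sigma=\rho^{\ox k}$ is PPT. Let $E,E'\geq0$, and let $\Pi$ project onto the kernel of $\beta(E)$. From $\tr\sigma(E\ox\Pi)=0$ we get $(E\ox\Pi)\sigma=0$. The same argument applied to $\sigma^{T_B}$ and $E\ox\Pi^T$ gives $(E\ox\openone)\sigma(\openone\ox\Pi)=0$. So $\Pi$ annihilates $\beta(E'E)$ from both sides.

Let $\Sigma^m_x$ be the support of $\beta(E^m_x)$. For each $m$ these subspaces are an orthogonal decomposition of $\supp\sigma_B$. By the above,
\[
\beta(E^{m'}_{x'})=\sum_x\beta(E^{m'}_{x'}E^m_x)
\]
is block diagonal in this decomposition. Hence the projectors onto all the $\Sigma^m_x$ commute. A common eigenvector in $\supp\sigma_B$ lies in some $\Sigma^m_{x_m}$ for each $m$. By (\ref{eq:code}), the $x_m$ form an unassisted code.
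\end{proof}

A \emph{pseudo-telepathy game} (PT-game) is a game for two non-communicating players which can be won with certainty using entanglement, but not using shared randomness. Any state with $c_\rho>c_0$ on some channel wins one, given enough copies \cite[Prop.~3]{CLMW}. The exact counterpart of pseudo-telepathy turns out to be \emph{list decoding} \cite{Elias}, recently studied for classical-quantum channels in \cite{DGL}. Here Bob outputs at most $L$ messages, which must always include the right one. The list-$L$ zero-error capacity is the best asymptotic rate, in bits per channel use.

Call a channel \emph{non-trivial} if no output can be caused by every input. These are the channels with fractional packing number above one, that is, with positive non-signalling assisted zero-error capacity \cite[Thm.~4]{CLMW}. For every $L$, some of them have no unassisted list-$L$ capacity. An example is the channel on $L+2$ symbols which outputs any symbol except its input, since any $L+1$ input words share an output word.

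\begin{theorem}\label{thm:pt}
For any state $\rho$ the following are equivalent.

(a) Some tensor power of $\rho$ wins a PT-game with certainty.

(b) For some $k$, no non-zero product vector is orthogonal to all the product vectors in $\ker\rho^{\ox k}$. (Products are taken between Alice and Bob.)

(c) For some $L$, depending only on $\rho$, every non-trivial channel has positive list-$L$ zero-error capacity when assisted by copies of $\rho$.
\end{theorem}
\begin{proof}
We use the following fact. If a correlation wins a game with certainty, then so does any deterministic strategy whose answer pairs all have positive probability under that correlation.

(a)$\Rightarrow$(b). Suppose that $u\ox u'\neq0$ is orthogonal to all product vectors in $\ker\rho^{\ox k}$. Given a strategy on this state, let Alice always name an outcome $E$ with $Eu\neq0$, and Bob an outcome $E'$ with $E'u'\neq0$. The vector $Eu\ox E'u'$ is not orthogonal to $u\ox u'$, so it is not in the kernel, and the two outcomes have positive joint probability. Hence $\rho^{\ox k}$ wins no PT-game.

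(b)$\Rightarrow$(a). We may take $k=1$. Choose finitely many $t\ox t'\in\ker\rho$ whose span contains all product vectors in the kernel. For any non-zero $u\in\cH_A$ and $u'\in\cH_B$, one of them has $t\not\perp u$ and $t'\not\perp u'$. Let $\Omega$ be the finite set of pairs of subspaces $(T,T')$ with $T\ox T'\subseteq\ker\rho^{\ox4}$, in which each subspace is spanned by two fourfold tensor products of that player's chosen vectors and basis vectors.

Let $Q$ on $\cH_A^{\ox4}$ and $Q'$ on $\cH_B^{\ox4}$ have non-zero traces. Using Lemma~\ref{lem:step}, grow viable pairs $(\lambda,\mu)$ for $Q$ and $(\lambda',\mu')$ for $Q'$. In the first step append a suitable chosen $t,t'$ to $\lambda,\lambda'$. In the next three steps do the same for $\lambda,\mu'$, for $\mu,\lambda'$ and for $\mu,\mu'$. Then $(\spn\{\lambda,\mu\},\spn\{\lambda',\mu'\})$ belongs to $\Omega$, and the compressions of $Q$ and $Q'$ to its members are both non-zero. Consequently, for every $I\subseteq\Omega$, either Alice's projectors from $I$ are resolving, or Bob's projectors from $\Omega\setminus I$ are. (This resembles the fact that tensor products of bipartite unextendible product bases are unextendible \cite{DMSST}.)

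Take $h$ large enough in Lemma~\ref{lem:povm} for all these resolving lists, and share $2h-1$ blocks of four copies. A question to either player names $h$ of the blocks and, for each named block $j$, a set $I_j\subseteq\Omega$ on which that player's projectors are resolving. All pairs of questions may be asked. The answer must be some $(j,\omega)$ with $\omega\in I_j$, and the players win if their answers differ. The POVMs of Lemma~\ref{lem:povm} always win, because $T\ox T'\subseteq\ker\rho^{\ox4}$.

Suppose that a deterministic strategy always wins. Let $I_j$ be the set of $\omega$ for which Alice never answers $(j,\omega)$. Then Bob never answers $(j,\omega)$ with $\omega\notin I_j$. In each block, therefore, one of the players never uses some resolving list. For one player this happens in at least $h$ blocks. That player cannot answer the question made of these lists, a contradiction.

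(a)$\Rightarrow$(c). Let Alice's questions be $i\in[q]$, and let $P(\alpha,\alpha'|i,i')$ be the winning correlation. For every assignment $i\mapsto\alpha_i$ of answers, Bob has a question $i'$ such that each of his answers $\alpha'$ has $P(\alpha_i,\alpha'|i,i')=0$ for some $i$. Otherwise the assignment would extend to a perfect deterministic strategy. (This link with state exclusion is also used in \cite{Renner}.)

Let the channel have inputs $X$. As it is non-trivial, a perfect hash code over $X$ has positive rate and leaves Bob with fewer than $|X|$ candidates. Alice's message is a word $w$ from a perfect hash code in $[q]^\ell$. For each $j\in[\ell]$ she plays her side of the game $|X|$ times on fresh copies, with question $w_j$. She then sends $w$ and all her answers by the unassisted list code, which takes $O(\ell)$ channel uses.

As long as Bob has $q$ candidates with distinct words $w$, he finds a coordinate where these words take all $q$ values, and a round for that coordinate which he has not yet used. The candidates specify an assignment $i\mapsto\alpha_i$ for this round. He measures with the corresponding question. The outcome rules out at least one candidate, and never the true one. After fewer than $|X|$ such steps at most $L=q-1$ words remain. There are at least $2^{\epsilon\ell}$ messages, so the rate is positive.

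(c)$\Rightarrow$(a). Take an assisted list-$L$ code with more than $L$ messages for the channel on $L+2$ symbols described above. Give Alice a message and ask for an input word. Give Bob an output word and ask for a list of at most $L$ messages. They lose if her word can cause his and his list omits the message. The code wins with certainty. A perfect deterministic strategy would be an unassisted list code of the same size, which does not exist.
\end{proof}

In particular, the bound entangled state (\ref{eq:state}) raises some asymptotic list-decoding capacities from zero to a positive value. Lists cannot be dropped from Theorem~\ref{thm:pt}, as a familiar example shows. Write $\ket{0\pm1}$ for $\ket0\pm\ket1$, and so on. The \emph{Tiles state} of two qutrits is the normalised projector onto the orthogonal complement of
\begin{gather*}
\ket0\ket{0-1},\quad\ket{0-1}\ket2,\quad\ket2\ket{1-2},\quad\ket{1-2}\ket0,\\
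\ket{0+1+2}\ket{0+1+2}.
\end{gather*}
No non-zero product vector is orthogonal to all five \cite{UPB}.

\begin{proposition}\label{prop:tiles}
Copies of the Tiles state $\rho$ win a PT-game, but $c_\rho(\cN)=c_0(\cN)$ for every classical channel $\cN$, in either direction.
\end{proposition}
\begin{proof}
Condition (b) of Theorem~\ref{thm:pt} holds with $k=1$. The support of $\rho$ contains
\[
\Psi=\ket{0+1}\ket2-2\ket1\ket1,\qquad\Psi'=\ket{1+2}\ket0-2\ket1\ket1,
\]
and $\tr_B\ketbra\Psi{\Psi'}=4\ketbra11$. So every tensor power has an anchor, and Theorem~\ref{thm:main} applies. For channels from Bob to Alice, use $\ket0\ket{0+1}-2\ket1\ket1$ and $\ket2\ket{1+2}-2\ket1\ket1$ instead.
\end{proof}

Thus, for copies of a given state,
\begin{align*}
\text{advantage of KS type}\ &\Longrightarrow\ \text{zero-error advantage}\\
&\Longrightarrow\ \text{pseudo-telepathy},
\end{align*}
and neither implication can be reversed. The first converse fails by Theorem~\ref{thm:ppt} and Proposition~\ref{prop:ks}, and the second by Proposition~\ref{prop:tiles}.

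\medskip
\emph{Conclusion.}
Distillable entanglement is not needed to improve one-shot zero-error communication. Copies of a state help on some channel exactly when a tensor power has no anchor, and then the gain is unbounded over channels. At the level of states, this also answers the question of \cite{CLMW} about KS sets, zero-error codes and PT-games.

Several questions remain. Can a PPT state raise the \emph{asymptotic} zero-error capacity with unique decoding? Our bound on unassisted rates grows with the block length, so it does not decide this. Can the number of copies in the two criteria be bounded in terms of the dimension? The use of Ramsey's theorem makes our channels enormous, and it would be good to have a small one. Finally, Theorem~\ref{thm:pt} gives only a positive rate: how close to the non-signalling capacity can bound entanglement come with lists of a fixed size?

\end{document}
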